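# Limits of Adaptive Experience Selection for Nonlinear Variance Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive experience selection (AES) learns a sampling distribution over a replay buffer to reduce the variance of a policy gradient estimate. Its objective is introduced as the sum of the squared coordinate variances, but its regret bounds concern their plain sum. We determine how far such bounds extend by studying the sum of the $q$th powers of the variances, for every $q>0$. The setting is a static buffer of $n$ trajectories, an arbitrary sequence of bounded gradients and a fixed competitor. A sampler that sees only the $b$ gradients it replays at each step can have sublinear regret on all large buffers if and only if $q$ is an integer and $b\ge 2q-1$. In that case, for $b\le n\le bT$, the minimax regret over $T$ steps is $\Theta\big((n/b)^{1/(q+2)}T^{(q+1)/(q+2)}\big)$ in every dimension, and a modification of AES attains it. The objective stated for AES therefore has linear regret with one or two samples per step, and regret of order $T^{3/4}$ with three. For non-integer $q$, fixed dimension, $n$ at least a constant times $b^2$, and $T$ polynomially large in $n$, the minimax regret per step is $\Theta\big((b\min\{b,\log T\})^{-\alpha}\big)$ with $\alpha=\min\{q/2,\,q/(q+1)\}$. The lower bounds take $n$ divisible by four and are realised by one-step decision processes along a prescribed parameter sequence.

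## I. Introduction

Off-policy policy gradient methods estimate the gradient from a small batch of trajectories drawn from a replay buffer. Any sampling distribution with full support can be corrected by importance weights, so the distribution can be chosen to reduce variance. The best choice depends on the gradients of all stored trajectories, whereas only those in the batch are computed.

Mohamad and Montana [1] treat this choice as an online learning problem. Their method, adaptive experience selection (AES), builds on the algorithm of Borsos, Krause and Levy [2]. For a static buffer of size $n$, its regret after $T$ steps is $O(\sqrt T)$ when all gradients are observed. It is $O(n^{1/3}T^{2/3})$ when only replayed gradients are observed.

A gradient estimate has one variance per coordinate, and these must be combined into a single objective. Eq. (11) of [1] uses the sum of their squares. Eq. (13) of [1] replaces this by their sum, the trace of the covariance matrix, and the subsequent analysis concerns the trace. The two objectives can have very different minimisers (Example 1 below). Other choices are also natural. High powers of the variances penalise a single noisy coordinate or step. The sum of their square roots is the noise term in the analysis of sign-based gradient methods [3]. To our knowledge, existing regret bounds for online importance sampling in stochastic optimisation [2], [4]–[8] cover only criteria that are linear in the variances.

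In this paper, we find the minimax regret for the sum of the $q$th powers of the variances, with a static buffer, arbitrary bounded gradients and a fixed competitor. The answer depends discontinuously on $q$ and on the batch size $b$.

- For integer $q$ and large buffers, the regret is linear if $b\le 2q-2$ and of order $T^{(q+1)/(q+2)}$ if $b\ge 2q-1$.
- For non-integer $q$, no fixed batch size gives sublinear regret on large buffers. In fixed dimension, we find the order of the regret per step that remains over long runs.
- If all gradients are observed, the regret is of order $T^{q/(q+1)}$ for every real $q\ge1$, so the discontinuity comes from the feedback.

In particular, no algorithm attains either of the two rates of [1] for the objective stated there.

## II. Background

### A. Policy gradient and experience replay

Let $\pi_\theta$, $\theta\in\mathbb R^d$, be a policy in a finite-horizon Markov decision process (MDP). Write $P_\theta(\tau)$ for the probability of a trajectory $\tau$ and $R(\tau)$ for its return. The buffer holds $\tau_1,\dots,\tau_n$, where $\tau_i$ was generated with parameter $\theta^{(i)}$. At update step $t$, the importance-weighted gradient of trajectory $i$ is

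$$
G_t(i)=\frac{P_{\theta_t}(\tau_i)}{P_{\theta^{(i)}}(\tau_i)}\,R(\tau_i)\,\nabla\log P_{\theta_t}(\tau_i).
$$

We describe a sampling distribution $p$ by the vector $x=np$, which lies in

$$
\mathcal X=\Big\{x\in(0,\infty)^n:\ \tfrac1n\textstyle\sum_i x_i=1\Big\}.
$$

Uniform replay is $x=\mathbf 1$. A batch consists of $b$ independent draws $I$ from $p$, and the gradient estimate is the batch average of $G_t(I)/x_I$. Its mean is $\bar G_t=\frac1n\sum_iG_t(i)$. Its $j$th coordinate has variance $v_{t,j}(x)/b$, where

$$
v_{t,j}(x)=u_{t,j}(x)-\bar G_{t,j}^2,\qquad u_{t,j}(x)=\frac1n\sum_{i=1}^n\frac{G_{t,j}(i)^2}{x_i}. \tag{1}
$$

### B. Regret minimisation

We use two known results. The first is the guarantee for the follow-the-regularised-leader (FTRL) update on which AES is based.

**Lemma 1** ([2, Theorem 3], in our notation). Let $a_1,\dots,a_T\in[0,L]^n$ and $\ell_t(x)=\frac1n\sum_i a_t(i)/x_i$. Define $z_t\in\mathcal X$ by $z_{t,i}\propto\big(L+\sum_{s<t}a_s(i)\big)^{1/2}$. For every $x\in\mathcal X$, with $A=\sum_t\ell_t(x)$,

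$$
\sum_t\ell_t(z_t)\le A+27\sqrt{LA}+44L .
$$

The second concerns exponential weights over a finite set $\mathcal Y$ with losses in $[-B,B]$. The cumulative weighted average loss exceeds the loss of the best element by at most $B\sqrt{2T\log|\mathcal Y|}$ [9, Theorem 2.2]. Both inequalities hold for every loss sequence.

## III. Methodology

### A. Problem formulation

Fix $q>0$. The cost of $x$ at step $t$ is

$$
F_t(x)=\sum_{j=1}^d v_{t,j}(x)^q. \tag{2}
$$

Up to the factor $b^{-q}$, the objective stated in [1] is the case $q=2$, and the objective analysed there is the case $q=1$. Optimising one does not approximately optimise the other.

**Example 1.** Let $n=4$, $d\ge2$ and $a=(d-1)^{-1/4}$. Take the gradients $\pm(a,0,\dots,0)$ and $\pm(0,1,\dots,1)/\sqrt{d-1}$. The trace is minimised by $x_i\propto\|G(i)\|$, which gives $v_1=a(1+a)/4$. The cost of this distribution for $q=2$ is at least $a^2/16$, while uniform replay costs $a^4/2$. The trace-optimal distribution is thus worse than uniform replay by a factor of at least $\sqrt{d-1}/8$.

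We make one assumption. After rescaling, it follows from Assumptions 1–3 and Lemma 1 of [1].

**Assumption 1 (Bounded gradients).** $\|G_t(i)\|_2\le1$ for all $t$ and $i$.

At step $t$, a sampler chooses $x_t\in\mathcal X$ using its earlier observations and its own randomness. With *full gradient* it then observes every $G_t(i)$. With *partial gradient* it observes only the indices and gradient vectors in its batch. Its regret is

$$
\mathbb E\sum_{t=1}^TF_t(x_t)-\inf_{x\in\mathcal X}\mathbb E\sum_{t=1}^TF_t(x). \tag{3}
$$

Let $\mathcal R^{\rm full}_q$ and $\mathcal R_q$ be the minimax values of Eq. (3) under the two kinds of feedback. The worst case is taken over gradient sequences that satisfy Assumption 1 and are fixed in advance. Our upper bounds on Eq. (3) also hold when $G_t$ depends on earlier batches, as it does during training.

Throughout, $n$ is a multiple of four; only the lower bounds use this. The letters $c,C$ denote positive constants that depend only on $q$ and may change between occurrences. We write $f\asymp g$ for $cg\le f\le Cg$.

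Our lower bounds use $d=1$ and extend to larger $d$ by padding with zeros. They apply to policy gradients because of the following lemma.

**Lemma 2.** Every array $G_t(i)\in[-1,1]$ is the array of importance-weighted gradients of a buffer in a one-step MDP, along the parameters $\theta_t=t$. The action probabilities are at least $1/4$, and the rewards and score functions are bounded by absolute constants. The law of the stored trajectories does not depend on the array.

*Proof.* See Appendix A.

### B. Experience selection with full gradient

For $q\ge1$, Eq. (2) can be reduced to a trace problem. Given a point $\tilde z_t\in\mathcal X$, define the priorities

$$
a_t(i)=q\sum_j v_{t,j}(\tilde z_t)^{q-1}\,G_{t,j}(i)^2. \tag{4}
$$

The corresponding loss in Lemma 1 is $\ell_t(x)=q\sum_jv_{t,j}(\tilde z_t)^{q-1}u_{t,j}(x)$. Convexity of $v\mapsto v^q$ gives

$$
F_t(\tilde z_t)-F_t(x)\le \ell_t(\tilde z_t)-\ell_t(x). \tag{5}
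$$

We therefore run FTRL on these priorities and sample from $\tilde z_t=(1-\kappa)z_t+\kappa\mathbf 1$. For a suitable $\kappa$, this is optimal.

**Theorem 1.** Under Assumption 1, for every real $q\ge1$ and all $n,d,T$,

$$
\mathcal R_q^{\rm full}\asymp T^{q/(q+1)} .
$$

*Proof.* See Appendices C and D.

### C. Experience selection with partial gradient

With partial gradient, the priorities must be estimated. For integer $q$, each of the $q-1$ variance factors in Eq. (4) takes two draws, and the last factor takes one. This makes $2q-1$ draws in all.

Lemma 1 needs estimates that are both nonnegative and small. The estimate obtained directly from Eq. (1) can be negative, and the usual squared difference can be of order $n/\kappa$. The following estimate has both properties.

**Lemma 3.** Let $x\in\mathcal X$ satisfy $\min_ix_i\ge\kappa$. There is a function $Z_x$ with values in $[0,6/\kappa]$ such that, for every $G\in[-1,1]^n$ and independent uniform indices $I,I'$,

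$$
\mathbb E\,Z_x\big(I,I',G(I),G(I')\big)=\frac1n\sum_i\frac{G(i)^2}{x_i}-\bar G^2 .
$$

*Proof.* See Appendix B, where $Z_x$ is given explicitly.

---

**Algorithm 1:** Adaptive experience selection for an integer exponent

1. **Input:** $q$, $b\ge2q-1$ and $\kappa$. Set $m=b-2q+2$, $\rho=1-(1-1/n)^m$ and $L=q(6/\kappa)^{q-1}/(\kappa\rho)$.
2. **Initialise:** $w(i)=0$ for all $i$.
3. **For** $t=1,\dots,T$, perform lines 4–7.
4. Let $z_t\in\mathcal X$ satisfy $z_{t,i}\propto\sqrt{L+w(i)}$, and set $\tilde z_t=(1-\kappa)z_t+\kappa\mathbf 1$.
5. With probability $1-\kappa$, replay a batch with $x_t=\tilde z_t$ and go to the next step. Otherwise replay a batch with $x_t=\mathbf 1$.
6. Split the first $2q-2$ draws into pairs. For each coordinate $j$, let $W_j$ be the product of the $q-1$ resulting values of $Z_{\tilde z_t}$.
7. For each distinct index $i$ among the last $m$ draws, add $\hat a_t(i)=\frac{q}{\kappa\rho}\sum_jW_jG_{t,j}(i)^2$ to $w(i)$.

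---

Line 4 is the sampling rule of AES. Line 5 reserves a fraction $\kappa$ of the steps for exploration. Lines 6 and 7 form an unbiased estimate of Eq. (4) on those steps.

**Theorem 2.** Under Assumption 1, let $q$ be a positive integer and $2q-1\le b\le n$. For all $d$ and $T$,

$$
\mathcal R_q\asymp T\min\Big\{1,\Big(\frac{n}{bT}\Big)^{1/(q+2)}\Big\}.
$$

When $bT\ge n$, Algorithm 1 attains this rate with $\kappa=\frac1{6q}\big(\frac n{bT}\big)^{1/(q+2)}$.

*Proof.* See Appendices C and D.

For $q=b=1$ this is the rate of [1], [2]. For the objective stated in [1], the rates in Theorems 1 and 2 are $T^{2/3}$ and $(n/b)^{1/4}T^{3/4}$.

### D. Experience selection with small batches

Counting draws shows only that our estimator needs $b\ge2q-1$. Another sampler might hope to compensate for a smaller batch by combining many steps. The next result rules this out.

**Theorem 3.** Under Assumption 1, let $q\ge2$ be an integer, $b\le2q-2$ and $n\ge8q$. Then $\mathcal R_q\asymp T$ for all $d$ and $T$.

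*Proof.* See Appendix E.

The proof constructs two i.i.d. gradient sequences that call for different sampling distributions. Any $2q-2$ gradients from one step have the same joint law in both.

### E. Experience selection with non-integer exponents

When $q$ is not an integer, a larger batch reduces the regret per step but does not remove it. Define

$$
r=\min\{q,1\},\qquad \alpha=\frac{qr}{q+r}=\min\Big\{\frac q2,\frac q{q+1}\Big\},\qquad \Lambda=b\min\{b,\log T\}.
$$

**Theorem 4.** Under Assumption 1, let $q>0$ be a non-integer.

(a) If $n\ge Cb^2$ and $T\ge3$, then $\mathcal R_q\ge c\,T\Lambda^{-\alpha}$.

(b) If $T\ge n^2b^{8q+16}$, then $\mathcal R_q\le Cd\,T\Lambda^{-\alpha}$.

*Proof.* See Appendices F and G.

As an illustration, take the sum of standard deviations, $q=1/2$, with $d$ fixed and both conditions satisfied. The regret per step is of order $(b\log T)^{-1/4}$ until $T$ is exponential in $b$. After that it stays at order $b^{-1/2}$.

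Theorems 2–4 give the following classification.

**Corollary 1.** Fix $q>0$, $b$ and $d$. Under Assumption 1 and with partial gradient, $\mathcal R_q=o(T)$ for every sufficiently large buffer size if and only if $q$ is an integer and $b\ge2q-1$. In particular, the trace is the only criterion of the form (2) that can be learned in this sense from one draw per step.

## IV. Related Work

**Online variance reduction.** Sampling distributions were learned from bandit feedback in [4], [5]. Sublinear regret against the whole simplex was obtained in [2] and applied to experience replay in [1]. Later work treats mixtures of samplers [6] and dynamic competitors [7], [8]. In these papers the variance cost is a sum of terms that each involve one sample, so one draw gives an unbiased estimate of it. Replay methods such as [10], [11] select experience by other rules and do not address the regret for Eq. (2).

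**Adaptive allocation.** Carpentier and Munos [12] prove a lower bound for stratified sampling that is the counterpart of the case $q=b=1$ of Theorem 2. We follow their idea of pairing a consistently noisy half of the population with a rarely active half. Aznag, Cummings and Elmachtoub [13] minimise a $p$-norm of the variances of several group means. There, each variance belongs to one fixed distribution and the norm is evaluated once, at the end. Here the cost depends on which gradients are large at the same step.

**Estimation of nonlinear functionals.** The number of samples needed for unbiased estimation was studied by Halmos [14]. It appears in reinforcement learning as the double sampling problem [15]. Moment matching and polynomial approximation, with a sharp distinction between polynomial and other powers, were used in [16]. The estimator in Lemma 6 follows the two-regime design of [17], [18]. A transition like the one in $\Lambda$ occurs when learning a population of binomial parameters [19], [20]. Lower bounds for optimisation with an oracle of prescribed bias are given in [21]. Our contribution is the classification and the matching regret bounds for experience selection, where the sampling distribution determines both the cost and the observations.

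## V. Conclusion and Discussion

We have shown how far the static regret guarantees of AES extend among power criteria. They extend to every integer power, at a slower optimal rate, once the batch has $2q-1$ elements. On large buffers, they extend to no smaller batch and to no other power.

The lower bounds concern prescribed parameter sequences, which the static guarantees of [1], [2] also cover. They do not exclude better rates when gradients change slowly. The sampler in Theorem 4(b) is not computationally efficient, and we have not determined the dependence on $d$ in that theorem. Algorithm 1 has not been evaluated empirically.

## Appendix: Proofs

### A. Proof of Lemma 2

Take states $1,\dots,n$, actions $a=\pm1$ and reward $a$. Fix a smooth function $\chi$ supported in $[-\frac12,\frac12]$ with $\chi(0)=0$, $\chi'(0)=1$ and $|\chi|\le\frac12$. Set

$$
h_i(\theta)=\sum_{t=1}^TG_t(i)\chi(\theta-t),\qquad \pi_\theta(a\mid i)=\frac{1+a\,h_i(\theta)}2 .
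$$

The action probabilities are at least $1/4$ and the scores are bounded by $2\|\chi'\|_\infty$. Let the buffer hold one trajectory from each state, generated at $\theta=0$. At integer $\theta$ the policy is uniform, so all importance weights equal one. The gradient of trajectory $i$ at $\theta=t$ is $a\cdot a\,h_i'(t)=G_t(i)$. ∎

### B. Proof of Lemma 3

Relabel the indices so that $x_1\le\dots\le x_n$. For $i<k$, put

$$
h_{ik}(g,g')=\Big(g\sqrt{x_k/x_i}-g'\sqrt{x_i/x_k}\Big)^2,\qquad \underline h_{ik}(g)=\min_{|g'|\le1}h_{ik}(g,g').
$$

Since $\sum_kx_k=n$, the variance to be estimated equals $n^{-2}\sum_{i<k}h_{ik}(G(i),G(k))$. Define

$$
Z_x(i,k,g,g')=\mathbb 1\{i<k\}\big(h_{ik}(g,g')-\underline h_{ik}(g)\big)+\frac1n\sum_{l>i}\underline h_{il}(g).
$$

The terms in $\underline h$ cancel in expectation, so $Z_x$ has the required mean. Both summands are nonnegative.

The part of $h_{ik}$ that depends on $g'$ is $-2gg'+g'^2x_i/x_k\in[-2,3]$, so the first summand is at most $5$. Also $\underline h_{il}(g)\le h_{il}(g,0)\le x_l/x_i$, so the second is at most $1/\kappa$. Since $\kappa\le1$, we get $Z_x\le6/\kappa$. ∎

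### C. Proof of the upper bounds in Theorems 1 and 2

Let $q\ge1$ and $\kappa\le1/(6q)$. Suppose that FTRL is run on vectors $\hat a_t\in[0,L]^n$ whose conditional mean, given the past and $G_t$, is the vector $a_t$ of Eq. (4).

Assumption 1 gives $F_t(\mathbf 1)\le1$. It therefore suffices to consider competitors $x$ with $\mathbb E\sum_tF_t(x)\le T$. Put

$$
D=\mathbb E\sum_t\big(F_t(\tilde z_t)-F_t(x)\big),\qquad A=\mathbb E\sum_t\ell_t(x).
$$

Both are finite because $\tilde z_t\ge\kappa\mathbf 1$.

Lemma 1, unbiasedness and Jensen's inequality give $\mathbb E\sum_t\ell_t(z_t)\le A+27\sqrt{LA}+44L$. Moreover $\ell_t(\tilde z_t)\le\ell_t(z_t)/(1-\kappa)\le(1+2\kappa)\ell_t(z_t)$. By Eq. (5),

$$
D\le2\kappa A+54\sqrt{LA}+88L\le3\kappa A+817L/\kappa. \tag{6}
$$

Young's inequality gives $qv^{q-1}u\le(q-1)v^q+u^q$. With Eq. (1) and $\|\bar G_t\|\le1$, this yields

$$
\ell_t(x)\le(q-1)F_t(\tilde z_t)+2^{q-1}\big(F_t(x)+1\big).
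$$

Hence $A\le(q-1)(D+T)+2^qT$. Substituting in Eq. (6) and using $3\kappa(q-1)\le\frac12$, we obtain

$$
D\le C(\kappa T+L/\kappa). \tag{7}
$$

*Full gradient.* Take $\hat a_t=a_t$ and $x_t=\tilde z_t$. Since $v_{t,j}(\tilde z_t)\le1/\kappa$, we may use $L=q\kappa^{1-q}$. With $\kappa=T^{-1/(q+1)}/(6q)$, Eq. (7) gives regret at most $CT^{q/(q+1)}$.

*Partial gradient.* If $bT<n$, uniform replay has regret at most $T$. Otherwise use Algorithm 1, with $\hat a_t(i)=0$ whenever line 7 does not update $i$.

On an exploration step, Lemma 3 gives $\mathbb EW_j=v_{t,j}(\tilde z_t)^{q-1}$ and $0\le W_j\le(6/\kappa)^{q-1}$. Independently of the $W_j$, each index appears among the last $m$ draws with probability $\rho$. Thus $\hat a_t$ is unbiased and lies in $[0,L]^n$.

Since $b/(2q-1)\le m\le n$, we have $\rho\ge m/(2n)\ge cb/n$, and so $L\le Cn/(b\kappa^q)$. Exploration adds at most $\kappa T$ to the expected cost. By Eq. (7), the regret is at most

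$$
C\Big(\kappa T+\frac{n}{b\kappa^{q+1}}\Big).
$$

The stated choice of $\kappa$ completes the proof. ∎

### D. Proof of the lower bounds in Theorems 1 and 2

We first describe a construction shared by all our lower bounds. It suffices to bound the average regret over a random gradient sequence that is independent of the sampler.

**Common construction.** Let $d=1$ and $N=n/4$. Divide the buffer into a *reference half* and a *test half*, each consisting of $N$ pairs. For $x\in\mathcal X$, let $y_k$ be the mean of $x$ on the $k$th test pair, and let $y=\frac1N\sum_ky_k\in(0,2)$. The mean of $x$ on the reference half is $2-y$.

Each step is independently a reference step or a test step, with equal probabilities. The sampler is told the type afterwards.

In a *reference step*, the test half has zero gradients.

- If $q\ge1$, each reference pair has gradients $(1,-1)$, so $v\ge1/(4-2y)$. We subtract $4^{-q}$ from the cost of these steps, which does not change the regret.
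- If $q<1$, each reference pair has gradients $(1,1)$, so $v\ge y/(8-4y)$.

Equality holds when $x$ is constant on the reference half. In both cases, the least cost $\phi(y)$ of a reference step for a given $y$ satisfies

$$
\phi(y)\ge cy^r\quad(0<y<2),\qquad \phi(y)\le Cy^r\quad(0<y\le1). \tag{8}
$$

In a *test step* with pattern $\xi\in\{0,1\}^N$, the reference half has zero gradients and the $k$th test pair has gradients $(\xi_k,-\xi_k)$. Then

$$
v\ge\frac1{2N}\sum_k\frac{\xi_k}{y_k}, \tag{9}
$$

with equality when $x$ is constant on each pair.

**A rarely active pattern.** Let $q\ge1$ and $\kappa,\varepsilon\in(0,1]$. Draw one pattern $\xi$ with independent Bernoulli$(\varepsilon)$ entries. Each test step is *active* with probability $\kappa^{q+1}$, and the sampler is told this afterwards. Active steps use $\xi$, and other test steps use the zero pattern.

Let $\hat\varepsilon$ be the mean of $\xi$. Consider the competitor that puts $x_i=\kappa$ on pairs with $\xi_k=1$, lets $x_i\to0$ on the other test pairs, and is constant on the reference half. By Eqs. (8) and (9), its expected cost per step given $\xi$ is at most

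$$
C\hat\varepsilon\kappa+\kappa^{q+1}(\hat\varepsilon/\kappa)^q\le C\hat\varepsilon\kappa .
$$

Its expected total cost is therefore at most $C\varepsilon\kappa T$.

Call a test pair *exposed* once one of its gradients has been observed in an active step. Given the sampler's history, the bits of unexposed pairs remain independent Bernoulli$(\varepsilon)$. If at least $N/2$ pairs are unexposed, the Cauchy–Schwarz inequality shows that the right side of Eq. (9) has conditional mean at least

$$
\frac{\varepsilon}{2N}\cdot\frac{(N/2)^2}{Ny}=\frac{\varepsilon}{8y}.
$$

By Jensen's inequality, the conditional expected cost of the step is then at least

$$
c\big(y+\kappa^{q+1}(\varepsilon/y)^q\big)\ge c\,\varepsilon^{q/(q+1)}\kappa. \tag{10}
$$

*Full gradient.* Take $\kappa=T^{-1/(q+1)}$. With probability at least $\frac12$ there is no active step, and so no pair is exposed.

*Partial gradient.* Take $\kappa=\min\{1,(n/(bT))^{1/(q+2)}\}$, and let $Y$ be the expected sum of the sampler's values of $y$ over all steps. If $Y>\kappa T/4$, the reference steps alone cost at least $c\kappa T$. Suppose instead that $Y\le\kappa T/4$. A draw falls in the test half with probability $y/2$, so the expected number of pairs ever exposed is at most

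$$
\frac{\kappa^{q+1}}2\cdot\frac{bY}2\le\frac{\kappa^{q+2}bT}{16}\le\frac N4 .
$$

By Markov's inequality, with probability at least $\frac12$ at most $N/2$ pairs are ever exposed.

In every case, the sampler's expected total cost is at least $c\,\varepsilon^{q/(q+1)}\kappa T$. The regret is thus at least $(c\,\varepsilon^{q/(q+1)}-C\varepsilon)\kappa T$, where $c$ and $C$ do not depend on $\varepsilon$. A sufficiently small $\varepsilon=\varepsilon(q)$ gives both lower bounds. ∎

### E. Proof of Theorem 3

We keep the common construction but change the law of the patterns. Given a probability measure $\mu$ on $[0,1]$, each test step draws a fresh $a\sim\mu$ and then independent Bernoulli$(a)$ bits $\xi_1,\dots,\xi_N$. Write $\hat a$ for their mean. For two measures $\mu_0,\mu_1$, let $\Phi_h(x)$ be the expected cost of one step under $\mu_h$.

The next lemma holds whether the test pairs have gradients $(\xi_k,-\xi_k)$ or $(\xi_k,\xi_k)$.

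**Lemma 4.** Let $\mu_0,\mu_1$ be supported on $[0,M]\subseteq[0,1]$ and have the same first $K$ moments. Suppose that $K\ge b$, or that $M\le K/(8eb)$ and $4^K\ge T$. If

$$
\sum_{h=0,1}\big(\Phi_h(x)-\inf\Phi_h\big)\ge\Delta\qquad\text{for all }x\in\mathcal X,
$$

then $\mathcal R_q\ge\Delta T/4$.

*Proof.* A batch reveals at most $b$ bits, at positions independent of the current pattern. The law of $b$ bits is

$$
\Pr(\xi_1,\dots,\xi_b)=\int\prod_{k=1}^b\big(1-\xi_k+(2\xi_k-1)a\big)\,d\mu_h(a).
$$

Expand the product in powers of $a$. As a function on $\{0,1\}^b$, the coefficient of $a^l$ has $\ell_1$ norm at most $\binom bl2^l$. The $\ell_1$ distance between the two laws is therefore at most $\sum_{K<l\le b}\binom bl(2M)^l$. This is zero if $K\ge b$. Otherwise each term is at most $(2ebM/l)^l\le4^{-l}$, and the sum is at most $1/(3T)$.

The two runs can thus be coupled so that all observations and decisions agree with probability at least $\frac12$. The regret under $\mu_h$ is at least $\sum_t\mathbb E[\Phi_h(x_t)-\inf\Phi_h]$, where every integrand is nonnegative. The two regrets therefore sum to at least $\Delta T/2$. ∎

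To prove Theorem 3, give the test pairs gradients $(\xi_k,\xi_k)$. Let $J=2q-1$ and $S\sim\mathrm{Bin}(J,\frac12)$. Let $\mu_h$ be the law of $S/J$ given $S\equiv h\pmod 2$.

By the formula for the $J$th finite difference, the two measures agree in all moments of order below $J$. Their $J$th moments differ by $2^{1-J}J!/J^J$. Since $b\le J-1$, Lemma 4 applies, and it remains to show that $\Delta\ge c$.

The conditional moment $\mathbb E[\hat a^l\mid a]$ is a polynomial in $a$ of degree at most $l$. Its coefficient of $a^l$ is $N(N-1)\cdots(N-l+1)/N^l$. For $l=J\le N$, this coefficient is at least $J!/J^J$. Hence the moments of $\hat a$ under the two measures agree below order $J$ and differ by at least $c$ at order $J$.

Each $\Phi_h$ is convex. It is also invariant under permuting the pairs of either half and under swapping the members of a pair. Averaging $x$ within each half therefore increases neither $\Phi_0$ nor $\Phi_1$. We may restrict attention to such $x$, for which

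$$
\Phi_h(y)=\frac12\phi(y)+\frac12\,\mathbb E_h\Big(\frac{\hat a}{2y}-\frac{\hat a^2}4\Big)^q .
$$

In the binomial expansion, the term containing $y^{-s}$ contains $\hat a^{2q-s}$. Terms with $s\ge2$ have the same expectation under both measures, and the term with $s=0$ does not depend on $y$. Thus $\Phi_1(y)-\Phi_0(y)$ is a constant plus $\eta/y$, with $|\eta|\ge c$. It follows that

$$
\max_h|\Phi_h'(y)|\ge c_1\qquad(0<y<2) \tag{11}
$$

for some $c_1=c_1(q)>0$.

We have $\Phi_h(1)\le1$, and $\phi(y)\to\infty$ as $y\to2$. Since $\mathbb E_h\hat a=\frac12$, we also have $\Phi_h(y)\ge\frac12(8y)^{-q}$ for $y\le1$. Choose $y_0=y_0(q)>0$ so that both functions are at least $2$ outside $[2y_0,2-2y_0]$. There, each exceeds its infimum by at least $1$.

On $[y_0,2-y_0]$, both second derivatives are bounded by some $C_1=C_1(q)$. For $y\in[2y_0,2-2y_0]$, choose $h$ as in Eq. (11) and move downhill by $\delta=\min\{y_0,c_1/C_1\}$. This reduces $\Phi_h$ by at least $c_1\delta/2$.

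Hence $\Delta\ge c$ and $\mathcal R_q\ge cT$. Uniform replay gives $\mathcal R_q\le T$. ∎

### F. Proof of Theorem 4(a)

We need two measures whose integer moments agree and whose $q$th moments have a large ratio.

**Lemma 5.** Let $q>0$ be a non-integer and $\varepsilon\in(0,1)$. There is $c_\varepsilon>0$, depending only on $q$ and $\varepsilon$, with the following property. For every integer $K\ge1$ there are probability measures $\nu_0,\nu_1$ on $\{0\}\cup[c_\varepsilon K^{-2},1]$ that have the same first $K$ moments and satisfy

$$
\int a^q\,d\nu_1\ge c_\varepsilon K^{-2q},\qquad \int a^q\,d\nu_0\le\varepsilon\int a^q\,d\nu_1 .
$$

*Proof.* Let $k=\lfloor q\rfloor$ and $0<s\le1/(2k+2)$. Take the *small nodes* $0,s^2,\dots,ks^2$, which lie in $[0,s/2]$. Take the *large nodes* $1^2,2^2,\dots,K^2$ together with the number $2$. The Lagrange weights for evaluation at $s$ are

$$
\lambda_\zeta=\prod_{\zeta'\ne\zeta}\frac{s-\zeta'}{\zeta-\zeta'} .
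$$

The signed measure $\sigma=\delta_s-\sum_\zeta\lambda_\zeta\delta_\zeta$ annihilates all polynomials of degree at most $K$.

If $\zeta$ is small, each other small node contributes a factor of modulus at most $1/s$, and each large node at most $1$. Thus $|\lambda_\zeta|\le s^{-k}$.

If $\zeta$ is large, the small nodes together contribute at most $(2s/\zeta)^{k+1}$. For $\zeta=j^2$, the node $2$ contributes at most $4/j^2$, and the other squares contribute at most

$$
\prod_{l\le K,\ l\ne j}\frac{l^2}{|l^2-j^2|}=\frac{2(K!)^2}{(K-j)!\,(K+j)!}\le2 .
$$

For $\zeta=2$, the squares contribute at most $\prod_{l\ge1}l^2/|l^2-2|<\infty$. Hence $|\lambda_\zeta|\le Cs^{k+1}\zeta^{-k-2}$ for every large node.

Summing these bounds gives, uniformly in $K$,

$$
\sum_\zeta|\lambda_\zeta|\le Cs^{-k},\qquad \sum_\zeta|\lambda_\zeta|\,\zeta^q\le C\big(s^{2q-k}+s^{k+1}\big).
$$

Because $k<q<k+1$, we can fix $s=s(q,\varepsilon)$ so that the last expression is at most $\varepsilon s^q$.

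The positive and negative parts of $\sigma$ have equal mass, at most $Cs^{-k}$, and the positive part contains $\delta_s$. Normalise them and scale their supports by $1/(2K^2)$. The resulting measures are $\nu_1$ and $\nu_0$, respectively. ∎

We use the i.i.d. patterns of Appendix E, with test gradients $(\xi_k,-\xi_k)$. Let $K=\min\{b,\lceil\log T\rceil\}$ and $M=K/(8eb)$. Let $\mu_h$ be $\nu_h$ with its support scaled by $M$, so that Lemma 4 applies. The value of $\varepsilon$ is chosen below and depends only on $q$.

Put $m_h=\int a^q\,d\mu_h$. Then

$$
c_\varepsilon(8ebK)^{-q}\le m_1\le1,\qquad m_0\le\varepsilon m_1 .
$$

Every nonzero atom $a$ of either measure is at least $c_\varepsilon/(8eb^2)$. The condition $n\ge Cb^2$, with $C$ large enough, therefore ensures $Na\ge16$ for these atoms.

We claim that there are constants $c_2,C_2$, depending on $q$ but not on $\varepsilon$, such that

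$$
\Phi_h(x)\ge c_2\big(y^r+m_hy^{-q}\big),\qquad \inf\Phi_h\le C_2\inf_{0<y\le1}\big(y^r+m_hy^{-q}\big). \tag{12}
$$

The terms in $y^r$ come from Eq. (8). For the other terms, condition on a nonzero atom $a$.

For the lower bound, at least $N/2$ pairs have $y_k\le2y$. The number of these with $\xi_k=1$ is binomial with mean at least $Na/2\ge8$. By Chebyshev's inequality, it is at least $Na/4$ with probability at least $\frac12$. On that event, Eq. (9) gives $v\ge a/(16y)$.

For the upper bound, take $x$ constant on each half, so that $v=\hat a/(2y)$. We have

$$
\mathbb E[e^{\hat a/a}\mid a]\le\exp\big(Na(e^{1/(Na)}-1)\big)\le e^2 .
$$

Hence $\mathbb E[\hat a^q\mid a]\le Ca^q$, which proves Eq. (12).

Let $y_*=m_1^{1/(q+r)}$. Taking $y=y_*$ and $y=\varepsilon^{1/(q+r)}y_*$ in Eq. (12) gives

$$
\inf\Phi_1\le2C_2y_*^r,\qquad \inf\Phi_0\le2C_2\varepsilon^{r/(q+r)}y_*^r .
$$

Choose $\lambda>0$ with $c_2\lambda^{-q}\ge4C_2$. Then choose $\varepsilon$ with $2C_2\varepsilon^{r/(q+r)}\le c_2\lambda^r/2$.

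- If $y\le\lambda y_*$, then $\Phi_1(x)-\inf\Phi_1\ge2C_2y_*^r$.
- If $y>\lambda y_*$, then $\Phi_0(x)-\inf\Phi_0\ge c_2\lambda^ry_*^r/2$.

Lemma 4 now gives $\mathcal R_q\ge cTy_*^r\ge cT(bK)^{-\alpha}\ge cT\Lambda^{-\alpha}$. ∎

### G. Proof of Theorem 4(b)

We first estimate the $q$th power of a coin's success probability.

**Lemma 6.** Let $q>0$ be a non-integer and let $1\le K\le m$ be integers. There is a function $\psi$ of $2m$ bits with $|\psi|\le Cm6^K$ such that, for every $a\in[0,1]$ and independent Bernoulli$(a)$ bits,

$$
|\mathbb E\psi-a^q|\le C(mK)^{-q}.
$$

*Proof.* Let $k=\lceil q\rceil$. If $m<2k$, take $\psi=0$. Otherwise let $\xi_1,\dots,\xi_m$ be the first $m$ bits and $S$ their sum. Let $S'$ be the sum of the other bits, and put $\lambda=ma$.

*An estimate for large $a$.* For $a>0$, the binomial series gives $a^{q-k}=\sum_{l\ge0}\beta_l(1-a)^l$ with $1=\beta_0\ge\beta_1\ge\dots>0$. Define

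$$
\psi_2=\xi_1\cdots\xi_k\sum_{l=0}^{m-k}\beta_l\prod_{s=1}^l(1-\xi_{k+s})\in[0,m].
$$

Since the coefficients decrease,

$$
0\le a^q-\mathbb E\psi_2\le a^q(1-a)^{m-k+1}\le a^qe^{-\lambda/2}.
$$

*An estimate for small $a$.* By Jackson's theorem [22], some polynomial of degree at most $2K$ approximates $|t|^{2q}$ on $[-1,1]$ within $CK^{-2q}$. Taking its even part gives $P(s)=\sum_{l\le K}p_ls^l$ with $|P(s)-s^q|\le CK^{-2q}$ on $[0,1]$.

Expand $P$ in the shifted Chebyshev polynomials $T_l(2s-1)$. The expansion coefficients are at most $2\|P\|_\infty$ in modulus. The absolute values of the monomial coefficients of $T_l(2s-1)$ sum to $T_l(3)\le6^l$. Hence $\sum_l|p_l|\le C6^K$.

Put $M=96K/m$ and, with $(\cdot)_l$ denoting the falling factorial,

$$
\psi_1=M^q\sum_{l\le K}p_lM^{-l}\frac{(S)_l}{(m)_l}.
$$

Then $\mathbb E\psi_1=M^qP(a/M)$ and $|\psi_1|\le CM^q6^K\max\{1,S/(96K)\}^K$.

*Combining the estimates.* Let $\tilde\psi_1=\psi_1\mathbb 1\{S\le96K\}$. Set $\psi=\tilde\psi_1$ if $S'\le12K$, and $\psi=\psi_2$ otherwise. Since $M\le96$, we have $|\psi|\le Cm6^K$. By independence of the two blocks,

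$$
|\mathbb E\psi-a^q|\le\Pr(S'\le12K)\,|\mathbb E\tilde\psi_1-a^q|+\Pr(S'>12K)\,a^qe^{-\lambda/2}. \tag{13}
$$

Suppose $\lambda\ge24K$. The Chernoff bound gives $\Pr(S'\le12K)\le e^{-\lambda/8}$. Also $M\le4a$ and $6^K\le e^{\lambda/12}$. The right side of Eq. (13) is thus at most $Cm^{-q}\lambda^qe^{-\lambda/24}\le C(mK)^{-q}$.

Suppose $\lambda<24K$. Then $a\le M$, and there are three errors to bound.

- The approximation error is $|\mathbb E\psi_1-a^q|\le CM^qK^{-2q}$.
- On the event $S>96K$ we have $(S/(96K))^K\le e^{S/96}\le e^{S-48K}$. Since $\mathbb Ee^S\le e^{(e-1)\lambda}\le e^{42K}$, truncation changes the mean by at most $CM^q6^Ke^{-6K}$.
- Markov's inequality for $(3/2)^{S'}$ gives $\Pr(S'>12K)\le(2/3)^{12K}e^{\lambda/2}$. The last term of Eq. (13) is therefore at most $M^q(2/3)^{12K}$.

Each of these is at most $C(mK)^{-q}$. ∎

We now construct the sampler. Since $F_t(\mathbf 1)\le d$, uniform replay suffices if $b<8$. For the same reason, we need only consider competitors with $\mathbb E\sum_tF_t(x)\le dT$. For $b\ge8$, set

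$$
m=\lfloor b/4\rfloor,\qquad K=\min\big\{m,\lceil(\log T)/8\rceil\big\},\qquad 1/\kappa=\big\lceil(mK)^{q/(q+r)}\big\rceil .
$$

Then $2\le1/\kappa\le b^2$, $6^K\le6T^{1/4}$ and $(\kappa mK)^{-q}\asymp\kappa^r\asymp\Lambda^{-\alpha}$.

*Discretisation.* Let $\mathcal Y$ consist of the vectors in $\mathcal X$ whose entries are positive multiples of $\kappa$. Then $|\mathcal Y|\le\binom{n/\kappa}{n}\le(e/\kappa)^n$.

Given $x\in\mathcal X$, round each $(1-\kappa)x_i$ up to a multiple of $\kappa$, and then increase one entry until the mean is one. This gives $x'\in\mathcal Y$ with $x'\ge(1-\kappa)x$. By Eq. (1), $v_{t,j}(x')\le v_{t,j}(x)+2\kappa(v_{t,j}(x)+1)$. The mean value theorem for $q>1$, or subadditivity for $q<1$, yields

$$
F_t(x')\le F_t(x)+C\kappa^r\big(F_t(x)+d\big). \tag{14}
$$

*Cost estimates.* At each step, explore with probability $\kappa$ by drawing a uniform batch, and form $2m$ disjoint pairs of draws. For each $x\in\mathcal Y$, each coordinate $j$ and each pair, toss a coin with success probability $\kappa Z_x/6$. By Lemma 3, the $2m$ coins for a given $(x,j)$ are independent Bernoulli$(\kappa v_{t,j}(x)/6)$. Let $\psi_{x,j}$ be the value of $\psi$ on these coins, and put

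$$
\hat F_t(x)=\frac1\kappa\Big(\frac6\kappa\Big)^q\sum_j\psi_{x,j}.
$$

On the other steps, set $\hat F_t=0$ and draw $x_t$ from the exponential weights distribution on $\mathcal Y$ built from $\hat F_1,\dots,\hat F_{t-1}$.

*Regret.* Conditionally on the past and $G_t$, Lemma 6 gives

$$
|\mathbb E\hat F_t(x)-F_t(x)|\le Cd(\kappa mK)^{-q}\le Cd\kappa^r,\qquad |\hat F_t(x)|\le B:=Cd\,\kappa^{-q-1}m6^K .
$$

Exploration costs at most $d\kappa T$ in expectation. Combining these bounds with Eq. (14) and the exponential weights guarantee, the regret is at most

$$
Cd\kappa^rT+B\sqrt{2Tn\log(e/\kappa)}\le Cd\kappa^rT\Big(1+b^{2q+4}\sqrt n\,T^{-1/4}\Big).
$$

Here we used $\kappa^{-(q+r)}\le Cb^{2q}$, $1/\kappa\le b^2$, $m\le b$ and $\log(e/\kappa)\le b^2$. When $T\ge n^2b^{8q+16}$, the bracket is at most $2$. Hence $\mathcal R_q\le CdT\Lambda^{-\alpha}$. ∎
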